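# A Short Proof of Nearly-Linear Time Outlier-Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust principal component analysis (PCA), an $\epsilon$-fraction of a sample is corrupted, and the task is to find a direction in which the clean distribution has nearly maximal variance. Diakonikolas, Kane, Pensia, and Pittas showed that this can be done with near-optimal error in time $\widetilde O(nd/\epsilon^2)$. We give a short, self-contained proof of their theorem for all stable distributions, with no loss in error or runtime. The algorithm is a single loop, and its analysis is a linear recursion for one number.

## 1 Introduction

Given samples from a distribution on $\mathbb R^d$ with covariance $\Sigma$, PCA asks for a unit vector $u$ with $u^\top\Sigma u$ close to $\|\Sigma\|_{\rm op}$. On clean data, power iteration finds one in nearly-linear time. However, a single outlier can move its output to any direction. We work in the following standard model.

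**Definition 1.1** (Strong Contamination Model). An *$\epsilon$-corrupted* set of $n$ samples from $D$ is produced by drawing $n$ independent points from $D$ and letting an adversary, who sees them all, replace at most $\epsilon n$ of them arbitrarily.

Diakonikolas, Kane, Pensia, and Pittas [DKPP23] obtained nearly-linear time and near-optimal error in this model, with no assumption on the spectrum of $\Sigma$. We show that most of the machinery in their proof can be avoided.

### 1.1 Our Results

We give a new proof of the main theorem of [DKPP23].

**Theorem 1.2** (Nearly-Linear Time Robust PCA). *Let $\epsilon\in(0,c)$ for a small constant $c>0$, and let $D$ be a mean-zero $O(1)$-subgaussian distribution with unknown covariance $\Sigma$. Given $\epsilon$ and an $\epsilon$-corrupted set of $n\ge d/\epsilon^2$ samples from $D$, one can compute in time $\widetilde O(nd/\epsilon^2)$ a unit vector $u$ such that, with probability at least $0.99$,*
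$$u^\top\Sigma u\ge\big(1-O(\epsilon\log(1/\epsilon))\big)\|\Sigma\|_{\rm op}.$$

We deduce it from Theorem 3.1, which contains the general result for stable distributions [DKPP23, Theorem 3.1], including the logarithmic factors in the runtime. The separate streaming theorem of that paper is not treated here.

### 1.2 Our Techniques

We keep the basic step of [DKPP23]. Let $A$ be the second moment matrix of the current weighted dataset. Draw a Gaussian vector $z$, set $v=A^pz$, and filter out points with large score $f(x)=(v^\top x)^2$. Progress is measured by $\operatorname{tr}(A^{2p+1})$, to which a point contributes through its *expected* score $m(x)=\|A^px\|_2^2$. Any analysis must therefore pass from $f$ to $m$.

The proof in [DKPP23] does this for the weight that *remains*, using that $f(x)\gtrsim m(x)$ with constant probability. A constant-factor loss is affordable only on the outliers, so progress is guaranteed only until a stopping condition holds. A certificate lemma, proved by a variance computation, then extracts a solution. An outer loop that doubles $p$ reduces the dependence on $\epsilon$ from cubic to quadratic.

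We instead pass from $f$ to $m$ for the weight that is *removed*. Here a multiplicative loss affects only the number of rounds, and the upper tail of a single Gaussian keeps that loss logarithmic. Inliers and outliers need not be distinguished. This gives a simple alternative:

- If much variance along $v$ survives the filter, then $v$ is itself a solution.
- Otherwise the filter removed much variance along $v$, and the potential pays for it.

In the second case, the expected progress is proportional to the distance of the suitably normalized potential from its target. That distance therefore shrinks geometrically, and one value of $p$ suffices. We need no stopping condition, certificate lemma, power iteration guarantee, anti-concentration bound, or doubling.

Finally, our filter is a single deterministic reweighting. This removes the martingale argument, the bounds on the range of the scores, and the boosting of the success probability.

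### 1.3 Related Work

Efficient high-dimensional robust estimation and the filtering method go back to [DKK+16, LRV16]. Polynomial-time robust PCA was studied in [XCM13], and near-optimal error was obtained in [JLT20, KSKO20]. The algorithm of [DKPP23] was extended to $k$ components by a black-box reduction in [JKL+24]. We know of no other proof of Theorem 1.2.

Several of our ingredients are borrowed. The trace-power potential and filtering along $A^pz$ were developed for mean estimation in [DKK+22, DKPP22] and brought to PCA in [DKPP23]. They rest on a trace inequality from [JLT20], which is Fact 2.2 below. Downweighting the tail in proportion to its scores is standard [DHL19, JLT20]. Our filter is a variant of that of [DHL19], with one capped update replacing their repeated updates. The main new ingredient is Lemma 3.2, together with its use in Section 3.2.

## 2 Preliminaries

**Notation.** Throughout, $P$ is the uniform distribution on the $n$ input points, and $P[f]:=\mathbf E_{X\sim P}[f(X)]$. A plain $\mathbf E$ refers to the randomness of the algorithm. A *weight function* is a map $w:\mathbb R^d\to[0,1]$, and
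$$A_w:=\mathbf E_{X\sim P}[w(X)XX^\top].$$
We write $a_+=\max(a,0)$ and use $\preceq$ for the positive semidefinite (PSD) order. Arithmetic operations and Gaussian draws have unit cost.

**Definition 2.1.** A mean-zero distribution $D$ with covariance $\Sigma$ is *$r$-subgaussian* if $\mathbf E_{X\sim D}[e^{v^\top X}]\le e^{r\,v^\top\Sigma v/2}$ for all $v\in\mathbb R^d$.

### 2.1 Miscellaneous Facts

**Fact 2.2** ([JLT20]). *If $0\preceq A'\preceq A$ and $q\ge2$ is an integer, then $\operatorname{tr}(A'^q)\le\operatorname{tr}(A^{q-1}A')$.*

*Proof.* Let $e_j$ be an orthonormal eigenbasis of $A'$, with eigenvalues $\mu_j$. By Jensen's inequality, $e_j^\top A^{q-1}e_j\ge(e_j^\top Ae_j)^{q-1}\ge\mu_j^{q-1}$. Multiply by $\mu_j$ and sum. ∎

**Fact 2.3.** *If $\xi\sim\mathcal N(0,1)$ and $L\ge0$, then $\mathbf E[(\xi^2-L)_+]\le4e^{-L/2}$.*

*Proof.* Integrate $\Pr[\xi^2>t]\le2e^{-t/2}$ over $t\ge L$. ∎

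### 2.2 Stability Condition on Inliers

**Definition 2.4** (Stability [DKPP23]). A distribution $G$ is *$(\epsilon,\gamma)$-stable* with respect to a PSD matrix $\Sigma$ if every weight function $w$ with $\mathbf E_{X\sim G}[w(X)]\ge1-\epsilon$ satisfies
$$(1-\gamma)\Sigma\preceq\Sigma_{G_w}\preceq(1+\gamma)\Sigma,\qquad\text{where }\ \Sigma_{G_w}:=\frac{\mathbf E_{X\sim G}[w(X)XX^\top]}{\mathbf E_{X\sim G}[w(X)]}.$$

**Setting 2.5.** We have $0<4\epsilon\le\gamma\le1/8$ and $P=(1-\epsilon)G+\epsilon B$, where $G$ is $(4\epsilon,\gamma)$-stable with respect to $\Sigma$ and $B$ is an arbitrary distribution.

Corrupted subgaussian samples are known to satisfy this with $\gamma=O(\epsilon\log(1/\epsilon))$ [JLT20]. Appendix A gives the routine proof.

In the analysis, the inliers are represented by the weight function $g(x):=(1-\epsilon)G(x)/P(x)$ on the support of $P$. Note that $P[g]=1-\epsilon$.

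**Lemma 2.6.** *In Setting 2.5, $A_g\preceq(1+\gamma)\Sigma$. Moreover, every weight function $w$ with $P[w]\ge1-3\epsilon$ satisfies $A_w\succeq A_{gw}\succeq(1-2\gamma)\Sigma$.*

*Proof.* The first claim follows from stability with the constant weight $1$. For the second, $gw\ge g+w-1$ gives $\mathbf E_{X\sim G}[w(X)]\ge P[gw]\ge1-4\epsilon$. Hence
$$A_{gw}=P[gw]\,\Sigma_{G_w}\succeq(1-4\epsilon)(1-\gamma)\Sigma\succeq(1-2\gamma)\Sigma.\qquad∎$$

### 2.3 Filtering

For a function $f$, let $\mathrm{Trim}(f)$ be the weight function $s$ that discards the $\epsilon$ mass of $P$ on which $f$ is largest. Points tied at the threshold receive a common fractional weight, so that $P[s]=1-\epsilon$. Among weight functions of this mass, $s$ minimizes $P[sf]$. In particular,
$$P[sf]\le P[gf].\tag{1}$$

> **Algorithm 1:** $\mathrm{Filter}(w,v)$
>
> 1. Let $f(x)=(v^\top x)^2$, $\ s=\mathrm{Trim}(f)$, $\ \widehat\sigma=P[sf]$, and $\tau=(1-s)f$.
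> 2. If $P[w\tau]\le8\gamma\widehat\sigma$, return $w'=w$.
> 3. Otherwise, find $h>0$ with $P[w\min(\tau,h)]=8\gamma\widehat\sigma$, and return $w'=w\cdot\big(1-\min(\tau,h)/h\big)$.

The next lemma says that the surviving variance along $v$ is at most roughly the true variance, and that at least half of the removed mass belongs to outliers.

**Lemma 2.7** (Guarantees of Filtering). *In Setting 2.5, let $w$ be any weight function and suppose $\sigma:=v^\top\Sigma v>0$. Then $\mathrm{Filter}(w,v)$ returns a weight function $w'\le w$ such that*

(i) $v^\top A_{w'}v\le(1+10\gamma)\sigma$, *and*

(ii) $P[w-w']\le2P[(1-g)(w-w')]$.

*Proof.* By Lemma 2.6 and (1),
$$(1-2\gamma)\sigma\le P[gsf]\le\widehat\sigma\le P[gf]\le(1+\gamma)\sigma.$$
Thus $\widehat\sigma\ge3\sigma/4>0$, so the level $h$ in Step 3 exists by continuity. Also,
$$P[g\tau]=P[gf]-P[gsf]\le3\gamma\sigma\le4\gamma\widehat\sigma.$$

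(i) In Step 3, $w'$ vanishes wherever $\tau\ge h$, so $w'\tau\le w\min(\tau,h)$. Hence $P[w'\tau]\le8\gamma\widehat\sigma$ whichever step returns, and
$$v^\top A_{w'}v=P[w'sf]+P[w'\tau]\le(1+8\gamma)\widehat\sigma\le(1+10\gamma)\sigma.$$

(ii) Step 2 removes nothing. Step 3 removes mass $P[w-w']=8\gamma\widehat\sigma/h$, of which the inliers account for $P[g(w-w')]\le P[g\tau]/h\le4\gamma\widehat\sigma/h$. ∎

## 3 Robust PCA in Nearly-Linear Time

**Organization.** We first state the general theorem and the algorithm. Section 3.1 analyzes one round, and Section 3.2 completes the proof.

**Theorem 3.1.** *In Setting 2.5, let $\delta\in(0,1/2)$. Algorithm 2 runs in time*
$$O\Big(\frac{nd}{\gamma^2}\,\log^2(d/\delta)\,\log(d/\gamma)\,\log(1/\gamma)\Big)$$
*and, with probability at least $1-\delta$, returns a unit vector $u$ with $u^\top\Sigma u\ge(1-15\gamma)\|\Sigma\|_{\rm op}$.*

For $\delta=0.005$, the runtime is $O(nd\gamma^{-2}\log^4(d/\epsilon))$. This gives [DKPP23, Theorem 3.1], whose hypotheses ($(20\epsilon,\gamma)$-stability and $20\epsilon<\gamma<\gamma_0$ for a small constant $\gamma_0$) imply Setting 2.5. Together with Lemma A.2, it also gives Theorem 1.2.

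The parameters are
$$p=\Big\lceil\frac{\ln(d/\delta)}{2\gamma}\Big\rceil,\quad q=2p+1,\quad L=2\ln\frac4\gamma,\quad\eta=\frac{1-\gamma}{Lq},\quad T=\Big\lceil\frac{\ln(2d/\gamma)}{\eta}\Big\rceil,$$
and we abbreviate $A_t:=A_{w_t}$.

> **Algorithm 2:** $\mathrm{RobustPCA}(P,\epsilon,\gamma,\delta)$
>
> 1. Let $w_0=\mathrm{Trim}(x\mapsto\|x\|_2^2)$.
> 2. For $t=0,\dots,T-1$:
>    - Draw a fresh $z_t\sim\mathcal N(0,I)$ and let $v_t=A_t^pz_t$.
>    - Let $w_{t+1}=\mathrm{Filter}(w_t,v_t)$.
> 3. Return $v_t/\|v_t\|_2$ for the $t$ that maximizes $\rho_t:=v_t^\top A_{t+1}v_t/\|v_t\|_2^2$.

If the filter ever meets $\widehat\sigma=0$, the algorithm returns an arbitrary unit vector. We will see that this has probability zero unless $\Sigma=0$, in which case every answer is correct.

### 3.1 Reducing the Potential Function

For a random PSD matrix $A$, define the number
$$\Phi(A):=\Big(\tfrac1d\,\mathbf E[\operatorname{tr}(A^q)]\Big)^{1/q}.$$
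It is the $L^q$ norm of a uniformly chosen eigenvalue of $A$. The following lemma holds for any dataset and any rule for lowering the weights.

**Lemma 3.2** (Contraction). *Let $w'\le w$ be random weight functions, and put $A=A_w$ and $A'=A_{w'}$. Let $v=A^pz$, where $z\sim\mathcal N(0,I)$ is independent of $w$, though not necessarily of $w'$. If $v^\top A'v\le(1-\gamma)\theta\|v\|_2^2$ almost surely for a constant $\theta\ge0$, then*
$$\Phi(A')-\theta\le(1-\eta)\big(\Phi(A)-\theta\big).$$

*Proof.* Write $a=\Phi(A)$ and $b=\Phi(A')$. If $a=0$, then $b=0$ and the claim is clear, so assume $a>0$. We bound the expected variance removed along $v$ from both sides.

*Lower bound.* We have $\mathbf E[v^\top Av]=\mathbf E[\operatorname{tr}(A^q)]=da^q$. Since the $L^{q-1}$ norm is at most the $L^q$ norm, $\mathbf E[\|v\|_2^2]=\mathbf E[\operatorname{tr}(A^{q-1})]\le da^{q-1}$. The hypothesis now gives
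$$\tfrac1d\,\mathbf E[v^\top(A-A')v]\ge a^q-(1-\gamma)\theta a^{q-1}.\tag{2}$$

*Upper bound.* Let $f(x)=(v^\top x)^2$ and $m(x)=x^\top A^{q-1}x$. Since $0\le w-w'\le w$, we have pointwise
$$(w-w')f\le L\,(w-w')\,m+w\,(f-Lm)_+.\tag{3}$$
The last term does not involve $w'$. Given $w$, the variable $v^\top x$ is a centered Gaussian of variance $m(x)$, so Fact 2.3 yields $\mathbf E[(f(x)-Lm(x))_+\mid w]\le\gamma\,m(x)$. Moreover,
$$P[wm]=\operatorname{tr}(A^q)\qquad\text{and}\qquad P[w'm]=\operatorname{tr}(A^{q-1}A')\ge\operatorname{tr}(A'^q),$$
where the inequality is Fact 2.2. Averaging (3) over $P$ and taking expectations, we obtain
$$\tfrac1d\,\mathbf E[v^\top(A-A')v]\le L(a^q-b^q)+\gamma a^q.\tag{4}$$

Combining (2) and (4) with the convexity of $t\mapsto t^q$ on $[0,\infty)$,
$$(1-\gamma)\,a^{q-1}(a-\theta)\le L(a^q-b^q)\le Lq\,a^{q-1}(a-b).$$
Thus $a-b\ge\eta(a-\theta)$, which is the claim. ∎

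### 3.2 Proof of Theorem 3.1

We may assume $\Sigma\ne0$. Rescaling the data does not change the output, so we also assume $\|\Sigma\|_{\rm op}=1$.

**The inliers survive.** We show by induction that, almost surely, Lemma 2.7 applies in every round and
$$A_t\succeq(1-2\gamma)\Sigma\qquad\text{for all }t\le T.\tag{5}$$
Summing Lemma 2.7(ii) over the rounds before $t$ gives
$$P[w_0-w_t]\le2P[(1-g)(w_0-w_t)]\le2\epsilon.$$
So $P[w_t]\ge1-3\epsilon$, and Lemma 2.6 gives (5) for this $t$. The range of $A_t^p$, which equals that of $A_t$, then contains the range of $\Sigma$. Hence $v_t^\top\Sigma v_t>0$ almost surely, and Lemma 2.7 applies in round $t$ as well.

**One successful round suffices.** Let $\theta=1-4\gamma$, and call round $t$ *successful* if $\rho_t>(1-\gamma)\theta$. If some round is successful, then by Lemma 2.7(i) the output satisfies
$$u^\top\Sigma u\ge\frac{\max_t\rho_t}{1+10\gamma}\ge\frac{1-5\gamma}{1+10\gamma}\ge1-15\gamma.$$

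**Some round is successful.** For the analysis only, delete all points at the first success. That is, let $\widetilde w_t=w_t$ if no round before $t$ is successful, and $\widetilde w_t=0$ otherwise. Put $\Phi_t=\Phi(A_{\widetilde w_t})$.

Lemma 3.2 applies with $(w,w',z)=(\widetilde w_t,\widetilde w_{t+1},z_t)$. Indeed, $\widetilde w_{t+1}\le\widetilde w_t$, and $\widetilde w_t$ depends only on $z_0,\dots,z_{t-1}$. If one of the rounds $0,\dots,t$ is successful, then $A'=0$ and the hypothesis is trivial. Otherwise the hypothesis reads $\rho_t\le(1-\gamma)\theta$, which holds because round $t$ is unsuccessful.

By (1) and Lemma 2.6, $\Phi_0\le\operatorname{tr}(A_0)\le\operatorname{tr}(A_g)\le2d$. Therefore
$$\Phi_T\le\theta+2d\,e^{-\eta T}\le1-3\gamma.$$
If no round is successful, then $\widetilde w_T=w_T$, and (5) gives $\operatorname{tr}(A_{\widetilde w_T}^q)\ge(1-2\gamma)^q$. By Markov's inequality,
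$$\Pr[\text{no round is successful}]\le\frac{d\,\Phi_T^q}{(1-2\gamma)^q}\le d\Big(\frac{1-3\gamma}{1-2\gamma}\Big)^q\le d\,e^{-\gamma q}\le\delta.$$

**Runtime analysis.** A product $A_ty=\frac1n\sum_iw_t(x_i)(x_i^\top y)\,x_i$ takes $O(nd)$ time, so $v_t$, the scores, and $\rho_t$ take $O(ndq)$ time. Trimming takes $O(n)$ time by linear-time selection.

Finding $h$ also takes $O(n)$ time. The function $h\mapsto P[w\min(\tau,h)]$ is nondecreasing and piecewise linear, with breakpoints $\tau(x_i)$. Evaluating it at the median of the undecided breakpoints places half of them on a known side of the solution. Their terms, $w\tau$ or $wh$, are merged into two running sums, and we recurse on the other half.

The total time is $O(ndqT)=O\big(ndq^2\log(d/\gamma)\log(1/\gamma)\big)$, as claimed. ∎

## 4 Conclusion

Nearly-linear time robust PCA follows from a one-dimensional filter (Lemma 2.7) and a contraction inequality that makes no reference to outliers (Lemma 3.2). The factor $\gamma^{-2}$ in the runtime comes from $\widetilde O(1/\gamma)$ rounds, each with $\widetilde O(1/\gamma)$ matrix-vector products. We do not know whether fewer rounds suffice for this algorithm.

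## References

- [DHL19] Y. Dong, S. B. Hopkins, and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. NeurIPS 2019. arXiv:1906.11366.
- [DKK+16] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.
- [DKK+22] I. Diakonikolas, D. M. Kane, D. Kongsgaard, J. Li, and K. Tian. Clustering mixture models in almost-linear time via list-decodable mean estimation. STOC 2022. arXiv:2106.08537.
- [DKPP22] I. Diakonikolas, D. M. Kane, A. Pensia, and T. Pittas. Streaming algorithms for high-dimensional robust statistics. ICML 2022. arXiv:2204.12399.
- [DKPP23] I. Diakonikolas, D. M. Kane, A. Pensia, and T. Pittas. Nearly-linear time and streaming algorithms for outlier-robust PCA. ICML 2023. arXiv:2305.02544.
- [JKL+24] A. Jambulapati, S. Kumar, J. Li, S. Pandey, A. Pensia, and K. Tian. Black-box $k$-to-1-PCA reductions: theory and applications. COLT 2024. arXiv:2403.03905.
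- [JLT20] A. Jambulapati, J. Li, and K. Tian. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. NeurIPS 2020. arXiv:2006.06980.
- [KSKO20] W. Kong, R. Somani, S. Kakade, and S. Oh. Robust meta-learning for mixed linear regression with small batches. NeurIPS 2020.
- [LRV16] K. A. Lai, A. B. Rao, and S. Vempala. Agnostic estimation of mean and covariance. FOCS 2016.
- [Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012.
- [XCM13] H. Xu, C. Caramanis, and S. Mannor. Outlier-robust PCA: the high-dimensional case. *IEEE Transactions on Information Theory*, 2013.

## Appendix A: Stability of Subgaussian Samples

We include this standard argument for completeness. Constants here may depend on the subgaussian parameter $r=O(1)$.

**Fact A.1** ([Ver12, Theorem 5.39 and Remark 5.40]). *Let $y_1,\dots,y_k$ be independent samples from a mean-zero $r$-subgaussian distribution on $\mathbb R^d$ with identity covariance. For every $t\ge0$, with probability at least $1-2e^{-t}$,*
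$$\Big\|\sum_{i=1}^ky_iy_i^\top-kI\Big\|_{\rm op}=O\big(\sqrt{k(d+t)}+d+t\big).$$

**Lemma A.2.** *Under the hypotheses of Theorem 1.2, with probability at least $0.995$, Setting 2.5 holds with $\gamma=C\epsilon\log(1/\epsilon)$ for a sufficiently large constant $C$.*

*Proof.* Let $y_1,\dots,y_n$ be the clean samples, and let $G$ be uniform on those the adversary keeps. At least $(1-\epsilon)n$ are kept, so $(1-\epsilon)G\le P$. Thus $P=(1-\epsilon)G+\epsilon B$ for some distribution $B$.

To prove that $G$ is stable, we may restrict to the range of $\Sigma$ and apply $\Sigma^{-1/2}$, so assume $\Sigma=I$. Let $k=\lceil5\epsilon n\rceil\le6\epsilon n$. Apply Fact A.1 to the whole clean sample with $t=7$, and to each of its $k$-subsets with $t=7+\ln\binom nk=O(\epsilon n\log(1/\epsilon))$. Since $d\le\epsilon^2n$, with probability at least $1-4e^{-7}\ge0.995$,
$$\Big\|\frac1n\sum_{i=1}^ny_iy_i^\top-I\Big\|_{\rm op}=O(\epsilon)\qquad\text{and}\qquad\max_{|J|=k}\Big\|\frac1n\sum_{i\in J}y_iy_i^\top\Big\|_{\rm op}=O(\epsilon\log(1/\epsilon)).$$

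Now let $w$ be a weight function with $\mathbf E_{X\sim G}[w(X)]\ge1-4\epsilon$. Put $c_i=w(y_i)$ if sample $i$ is kept and $c_i=0$ otherwise, so that $\sum_i(1-c_i)\le5\epsilon n\le k$. For any unit vector $v$, the sum $\sum_i(1-c_i)(v^\top y_i)^2$ is then at most the sum of the $k$ largest values $(v^\top y_i)^2$. Hence
$$\frac1n\sum_ic_i(v^\top y_i)^2=1\pm O(\epsilon\log(1/\epsilon)).$$
Dividing by $\frac1n\sum_ic_i\in[1-5\epsilon,1]$ gives $v^\top\Sigma_{G_w}v=1\pm O(\epsilon\log(1/\epsilon))$. Finally, $4\epsilon\le\gamma\le1/8$ once the constant $c$ in Theorem 1.2 is small enough. ∎
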